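# When Are the Eigenvalues of ADMM Real? An Exact Sum Rule for Linear Quadratic Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral rules for tuning the Alternating Direction Method of Multipliers (ADMM) on a linear quadratic problem (LQP) are simple when the iteration matrix has real eigenvalues. We ask when it does. Our main result is an exact identity: a weighted integral of imaginary parts over all penalty and regularization parameters equals $\pi/6$ times the squared Frobenius norm of the commutator of the two Hessians. The spectrum is therefore real for all parameters if and only if the Hessians commute. For a fixed regularization parameter, a generic problem can have real spectrum at every penalty only if the two Hessian spectra interleave in a mirror pattern. We also show that tuning leads to the non-real eigenvalues. If the best rate of ADMM on a generic problem exceeds $1/2$, then a dominant eigenvalue at the optimal penalty is non-real or defective. The threshold $1/2$ is sharp.

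## 1 Introduction

ADMM is a standard solver for regularized inverse problems (Boyd et al. 2011). Its speed depends on a penalty parameter $\theta$ and, in the over-relaxed version, on a relaxation parameter $\alpha$. Song et al. (2024) studied the choice of these parameters for the LQP

$$\min_u\ \frac{\mu}{2}\|Au-f\|^2+\frac12\|Lu\|^2. \tag{1}$$

They wrote the iteration matrix as $I+\alpha Q(\theta)$, tuned $\theta$ by gradient descent on the spectral radius, and obtained $\alpha=-2/(\lambda_{\min}(Q)+\lambda_{\max}(Q))$.

This formula needs the eigenvalues of $Q$ to be real, but $Q$ is not symmetric in general. A footnote of that paper allows that complex eigenvalues are possible and reports that none were seen. Examples with complex eigenvalues are known. To our knowledge, the converse question has not been studied: *what must an LQP look like if its eigenvalues stay real?*

We answer it for all $(\theta,\mu)$, for all $\theta$ at one $\mu$, and at the tuned penalty. Our contributions are as follows.

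- **A sum rule.** Let $\lambda_j$ be the eigenvalues of $Q$ and put $w_j=-1-1/\lambda_j$. For every LQP with a unique solution,
$$\int_0^\infty\!\!\int_0^\infty\Big(\frac\theta\mu\Big)^3\sum_j|\operatorname{Im}w_j^2|\,d\theta\,d\mu=\frac\pi6\,\big\|[A^*A,L^*L]\big\|_F^2 .$$
This gives the commutativity criterion and a lower bound on the average number of non-real eigenvalues.
- **A test at fixed $\mu$.** We give an exact criterion for the spectrum to be real at every penalty. For generic problems it yields a necessary condition that uses only the singular values of $\sqrt\mu A$ and $L$.
- **The spectrum at the optimum.** At a locally optimal penalty with rate above $1/2$, the rate of ADMM is never governed by a single simple real eigenvalue. Generically, non-real eigenvalues occur at that penalty or arbitrarily near it. We prove corresponding results for over-relaxed ADMM, with sharp rate thresholds.

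## 2 Related Works

Ghadimi et al. (2015) found optimal parameters for quadratic problems with an explicit spectrum. Giselsson and Boyd (2017) and Briceño-Arias and Roldán (2026) optimized worst-case contraction bounds. Explicit complex eigenvalues are known for two subspaces (Bauschke et al. 2014) and for distributed quadratic programs (Teixeira et al. 2013). A numerical example appears in Lozenski, McCann and Wohlberg (2025).

The closest results on ADMM locate the spectrum. For saddle-point problems, Zhang and White (2016) showed that it is real at extreme penalties, and described how two real clusters merge and turn complex in between. Erseghe (2019) enclosed the eigenvalues in a region that constrains the non-real ones more tightly than the real ones. Our Lemma 2 is a bound of that kind.

Our methods have precedents in matrix analysis. Motzkin and Taussky (1952) detected commutativity from the eigenvalues of a Hermitian pencil, and Stahl (2013) used integration on the Riemann surface of such a pencil. Heinävaara (2023) introduced the tracial joint spectral measure of two Hermitian matrices, whose density is a sum of absolute imaginary parts of pencil eigenvalues; see also Xu (2026). That measure is the closest relative we know of Lemma 1, which concerns a different matrix family. The use of definite forms to keep eigenvalues real comes from Krein's theory (Gohberg, Lancaster and Rodman 2005). Jordan blocks at optimal parameters are familiar from SOR (Young 1954) and from eigenvalue optimization (Burke, Lewis and Overton 2001).

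The earlier ADMM results treat special families or say where non-real eigenvalues may lie. They do not show that such eigenvalues must occur for a general LQP, and they do not bound them from below.

## 3 Methodology

We first fix notation and prove the sum rule. We then hold $\mu$ fixed, and finally consider tuned parameters. The longer proofs are in the appendices.

### 3.1 Notations and the Iteration Matrix

The matrices $A$ and $L$ have $n$ columns and may be complex. Put

$$G=A^*A,\qquad H=\mu G,\qquad V=L^*L,\qquad S=H+V.$$

We assume $S\succ0$, which means that (1) has a unique solution. Otherwise one restricts to the orthogonal complement of $\ker S$. Both $H$ and $V$ may be singular.

Scalars stand for multiples of $I$, $[X,Y]=XY-YX$, $\|\cdot\|$ is the spectral norm, and $\rho$ is the spectral radius. Counting eigenvalues with algebraic multiplicity, we write

$$\iota(M)=\sum_j|\operatorname{Im}\lambda_j(M)|.$$

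A product of two Hermitian matrices has a real characteristic polynomial. Its spectrum is real if one factor is semidefinite.

Over-relaxed ADMM has the iteration matrix $I+\alpha Q$, where (Song et al. 2024)

$$Q=-\theta(\theta+H)^{-1}(\theta+V)^{-1}S.$$

Plain ADMM is the case $\alpha=1$. Let $C_H=(\theta-H)(\theta+H)^{-1}$ and define $C_V$ likewise. Both are Hermitian contractions. Conjugation by $\theta+H$ turns $I+2Q$ into $T=C_VC_H$. To each eigenvalue $\lambda_j$ of the invertible matrix $Q$ we attach

$$z_j=1+2\lambda_j,\qquad w_j=-1-\frac1{\lambda_j}=\frac{1+z_j}{1-z_j}.$$

The three numbers are real or non-real together. Since $|z_j|\le1$, we have $\operatorname{Re}w_j\ge0$. Finally,

$$-\theta(I+Q^{-1})=S^{-1}(\theta^2+VH), \tag{2}$$

so the matrix on the right has the eigenvalues $\theta w_j$.

### 3.2 The Sum Rule for LQPs

The first step compares ADMM with a product of shifted Hessians. The two families have different eigenvalues, but their integrated imaginary parts agree.

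**Theorem 1.** *Fix $\mu>0$. For $k=1$ and $k=2$,*

$$\int_0^\infty\theta^{k+1}\sum_j|\operatorname{Im}w_j^k|\,d\theta=\frac k2\int_0^\infty a^{k-1}\,\iota\big((H-a)(V-a)\big)\,da. \tag{3}$$

*In particular, $Q(\theta)$ has real spectrum for every $\theta>0$ if and only if $(H-a)(V-a)$ has real spectrum for every $a\in\mathbb R$.*

When the two shifts vary independently, the integral can be evaluated.

**Lemma 1.** *For any Hermitian matrices $G$ and $V$,*

$$\iint_{\mathbb R^2}\iota\big((G-s)(V-t)\big)\,ds\,dt=\frac\pi6\,\|[G,V]\|_F^2 .$$

Both statements are proved in Appendix 1. In an LQP, the regularization parameter supplies the second shift.

**Theorem 2 (sum rule).** *For every LQP with a unique solution,*

$$\int_0^\infty\!\!\int_0^\infty\Big(\frac\theta\mu\Big)^3\sum_j|\operatorname{Im}w_j^2|\,d\theta\,d\mu=\frac\pi6\,\|[G,V]\|_F^2. \tag{4}$$

*Hence $Q$ has real spectrum for all $\theta,\mu>0$ if and only if $A^*A$ and $L^*L$ commute.*

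*Proof.* Take $k=2$ in (3) and rename $a$ as $t$. Since $H-t=\mu(G-t/\mu)$, Tonelli's theorem turns the left side of (4) into

$$\int_0^\infty\!\!\int_0^\infty\iota\big((G-t/\mu)(V-t)\big)\,\frac{t\,d\mu}{\mu^2}\,dt=\int_0^\infty\!\!\int_0^\infty\iota\big((G-s)(V-t)\big)\,ds\,dt.$$

The last integrand vanishes if $s\le0$ or $t\le0$, because one factor is then semidefinite. Lemma 1 gives (4).

If the spectrum is always real, (4) forces $[G,V]=0$. Conversely, a common eigenbasis of $G$ and $V$ makes $Q$ real and diagonal. ∎

The identity also bounds the number of non-real eigenvalues, with a constant that does not depend on dimension or conditioning.

**Corollary 1.** *Let $G,V\ne0$. Draw $s\in(0,\|G\|)$ and $t\in(0,\|V\|)$ independently and uniformly, and set $\theta=t$, $\mu=t/s$. The number $N$ of non-real eigenvalues of $Q$ satisfies*

$$\mathbb E N\ \ge\ \frac\pi6\,\frac{\|[G,V]\|_F^2}{\|G\|^2\|V\|^2}.$$

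*Proof.* See the end of Appendix 1. ∎

### 3.3 A Fixed Regularization Parameter

For the rest of Section 3, the data are real and $\mu$ is fixed. "Almost every $V$" refers to Lebesgue measure on positive definite matrices.

Commutativity is no longer necessary in this setting. For example, if $\lambda_{\max}(H)<\lambda_{\min}(V)$, then at each $\theta$ one of $C_H,C_V$ is definite, and the spectrum is real. We now find all orderings of the two spectra that allow a real spectrum on an open set of problems.

Suppose the eigenvalues of $H$ and $V$ together are $2n$ distinct numbers $c_1<\dots<c_{2n}$. Label each by the matrix it belongs to. Call the resulting word a *mirror pattern* if $c_k$ and $c_{2n+1-k}$ have different labels for every $k$. Thus $HHVV$ and $HVHV$ are mirror patterns, and $HVVH$ is not. Only $2^n$ of the $\binom{2n}{n}$ words are mirror patterns.

**Theorem 3.** *Let $H\succeq0$ have distinct eigenvalues. For almost every $V$, if $Q(\theta)$ has real spectrum for every $\theta>0$, then the spectra of $H$ and $V$ form a mirror pattern. Conversely, each mirror pattern occurs on a nonempty open set of pairs $(H,V)$ for which $Q(\theta)$ has real spectrum for every $\theta>0$.*

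*Proof.* See Appendix 2. ∎

### 3.4 Tuned ADMM and Over-Relaxed ADMM

Non-real eigenvalues would matter little if they occurred only at poor penalties. The next theorem shows that on a slow problem the optimal penalty generically cannot avoid them. For $0<\alpha<2$ put

$$b_\alpha=\max\{1-\alpha/2,\ \alpha-1\},$$

so that $b_1=1/2$.

**Theorem 4.** *Fix $\alpha\in(0,2)$. Let $\theta^*$ be a local minimizer of $\rho(\theta)=\rho(I+\alpha Q(\theta))$ with $\rho(\theta^*)>b_\alpha$. Then $I+\alpha Q(\theta^*)$ has at least one of the following properties.*

*(a) Some eigenvalue of largest modulus is non-real.*

*(b) The number $\rho(\theta^*)$ is an eigenvalue with exactly one Jordan block, of size $k\ge2$.*

*(c) The number $\rho(\theta^*)$ is an eigenvalue of geometric multiplicity at least two.*

*In case (b), $Q(\theta)$ has non-real eigenvalues for all nearby $\theta$ on at least one side of $\theta^*$. Moreover, on at least one side, $\rho(\theta)-\rho(\theta^*)\ge c|\theta-\theta^*|^{1/k}$ for some $c>0$.*

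*For each $H$ there is a null set $\mathcal E_H$, independent of $\alpha$, such that (c) cannot occur for positive definite $V\notin\mathcal E_H$. The threshold $b_\alpha$ cannot be lowered.*

*Proof.* See Appendix 3. ∎

In case (a), a formula in terms of the smallest and largest eigenvalues does not apply. In case (b), the function being minimized by gradient descent is not Lipschitz at its minimizer.

When $\alpha$ is tuned as well, we obtain a weaker conclusion. It places non-real eigenvalues within an explicit factor of the optimal penalty.

**Theorem 5.** *Let $V\notin\mathcal E_H$ be positive definite. Suppose $(\theta^*,\alpha^*)$ minimizes $\rho(I+\alpha Q(\theta))$ over all $\theta,\alpha>0$, with value $\rho^*>1/3$. Then $\alpha^*\ge1$, and $Q(\theta)$ has non-real eigenvalues for some*

$$\theta\in\big[\theta^*/(3\alpha^*),\ 3\alpha^*\theta^*\big].$$

*The threshold $1/3$ cannot be lowered.*

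*Proof.* See Appendix 3. ∎

## 4 Applications

We work out one example in closed form and then turn to the test problems of Song et al. (2024). All calculations in this section are exact.

### 4.1 Two Rank-One Terms

Let $A=(1,0)$ and $L=(c,\sigma)$, where $c,\sigma>0$ and $c^2+\sigma^2=1$. Put $s=\theta/\mu$ and $t=\theta$, so that $(\theta/\mu)^3d\theta\,d\mu=st\,ds\,dt$. By (2), the $w_j$ solve

$$\sigma^2w^2-(s+t)w+st+c^2=0.$$

Substitute $s+t=2\sigma r\cos\psi$ and $s-t=2cr\sin\psi$, and then $v=\sin\psi$. The left side of (4) becomes

$$\frac{8c^2}{\sigma}\int_0^1r^4\sqrt{1-r^2}\,dr\int_{-\sigma}^{\sigma}(\sigma^2-v^2)\,dv=\frac\pi3c^2\sigma^2.$$

Since $\|[G,V]\|_F^2=2c^2\sigma^2$, this confirms the constant in (4).

Now take $\mu=1$. The spectrum is non-real exactly when $\theta<\sigma$, and there $\rho(I+Q)^2=(\theta^2+c^2)/(1+\theta)^2$. For $\theta>\sigma$ the spectral radius increases. Hence $\theta^*=\min\{\sigma,c^2\}$. The choice $c^2=1/2$ gives case (a) of Theorem 4, with rate $1/\sqrt3$. Any choice with $c^2>\sigma$ gives case (b), with rate $1/(1+\sigma)$.

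Discarding imaginary parts is unsafe here. For $\theta<\sigma$, the closed-form relaxation computed from real parts predicts the rate $0$. The true rate is $c\sqrt{\sigma^2-\theta^2}/(\sigma^2+\theta)$, so the iteration diverges when $c>\sigma$ and $\theta$ is small.

### 4.2 Random Instantiations

Let $A$ and $L$ be independent Gaussian matrices with $n\ge2$ columns and at least $n$ rows. Then $G$ and $V$ have densities. With probability one they do not commute, and the generic conclusions of Theorems 3–5 hold.

### 4.3 Diffeomorphic Image Registration

Let $g_x\in\mathbb R^2$ be the image gradient at pixel $x$, and put $M_x=g_xg_x^T$. In the velocity subproblem, $G$ is block diagonal with blocks $M_x$, and $V=\Delta\otimes I_2$, where $\Delta$ is the graph Laplacian of the pixel grid. The $(x,y)$ block of $[G,V]$ is $\Delta_{xy}(M_x-M_y)$. The integral (4) therefore equals

$$\frac\pi3\sum_{\{x,y\}\text{ adjacent}}\|M_x-M_y\|_F^2 .$$

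Unless the gradient is constant up to sign, non-real eigenvalues occur on a nonempty open set of parameters $(\theta,\mu)$.

### 4.4 Image Deblurring and MRI Reconstruction

The deblurring model of Song et al. has $L=I$. In their MRI model, the Fourier basis diagonalizes both Hessians. Both spectra are therefore always real. By Theorem 2, any change of regularizer, boundary condition or encoding that destroys commutativity also destroys this property.

## 5 Conclusion

The commutator of the two Hessians measures exactly how far the ADMM spectrum departs from the real line, in the integrated sense of (4). At a fixed regularization parameter, a generic problem can keep a real spectrum at every penalty only under a mirror ordering of its Hessian spectra. Generic slow problems have non-real or defective dominant eigenvalues at their optimal penalty, so spectral tuning should use the moduli of all eigenvalues. We have not decided whether case (c) of Theorem 4 is also exceptional within structured families such as registration.

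## Appendix 1

### Proof of Theorem 1

Consider

$$p(x,a)=\det(x-aS+VH)=\det\big(x-a^2+(V-a)(H-a)\big).$$

The second expression shows that $p$ has real coefficients. Let $x_j(a)$ be its roots in $x$, and $a_j(x)$ its roots in $a$. The numbers $a^2-x_j(a)$ are the eigenvalues of $(H-a)(V-a)$. By (2), $a_j(\theta^2)=\theta w_j$ for $\theta>0$.

**Step 1: the roots $a_j(x)$ are real for $x<0$.** Put $\theta=i\sqrt{-x}$, and let $(\theta^2+VH)u=aSu$ with $u\ne0$. Then

$$(\theta+V)(\theta+H)u=(a+\theta)Su,\qquad(\theta-V)(\theta-H)u=(a-\theta)Su.$$

With $y=(\theta+H)u\ne0$, this gives $(a+\theta)C_VC_Hy=(a-\theta)y$. For imaginary $\theta$, both $C_H$ and $C_V$ are unitary. Hence $|a+\theta|=|a-\theta|$, and $a$ is real.

**Step 2: the zeros of $p$ with $\operatorname{Im}x>0>\operatorname{Im}a$ form a bounded set.** For $|a|>\|H\|$, define $R=(I-H/a)^{1/2}$ by the binomial series. Then $(V-a)(H-a)$ is similar to $aR(a-V)R=a^2-aH-aRVR$. So $p(x,a)=0$ means that $x$ is an eigenvalue of

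$$aH+aRVR=aS+\sum_{m\ge0}N_ma^{-m},$$

where each $N_m$ is Hermitian. Let $u$ be a unit eigenvector. Since $|\operatorname{Im}a^{-m}|\le m|a|^{-m-1}|\operatorname{Im}a|$, we get

$$\operatorname{Im}x=\operatorname{Im}a\,\big(u^*Su+O(|a|^{-2})\big),$$

uniformly in $u$. As $S\succ0$, the two imaginary parts have the same sign for large $|a|$. Thus $a$ is bounded on the set in question. So is $x$, being an eigenvalue of $aS-VH$.

**Step 3: Stokes' theorem.** Let $\Gamma$ be the disjoint union of the normalizations of the irreducible components of $\{p=0\}\subset\mathbb C^2$, each repeated according to its multiplicity. The leading homogeneous part of $p$ is $\prod_j(x-\lambda_j(S)a)$. Hence $x$ and $a$ are proper holomorphic functions on $\Gamma$, nonconstant on every component. Apart from finitely many values, their fibres list the roots $a_j(x)$ and $x_j(a)$ with multiplicity.

Let $\Omega\subset\Gamma$ be the open set where $\operatorname{Im}x>0>\operatorname{Im}a$. It is semialgebraic, and relatively compact by Step 2. After removing finitely many points, its boundary consists of finitely many analytic arcs near which both $x$ and $a$ are local coordinates. The arcs are of three kinds.

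1. Here $x$ is real and $\operatorname{Im}a<0$. Locally $\Omega=\{\operatorname{Im}x>0\}$, so the arc is oriented by increasing $x$.
2. Here $a$ is real and $\operatorname{Im}x>0$. Locally $\Omega=\{\operatorname{Im}a<0\}$, so the arc is oriented by decreasing $a$.
3. Here both $x$ and $a$ are real.

By the open mapping theorem, every point of $\Gamma$ satisfying the conditions of kind 1 or 2 lies on $\partial\Omega$. The form

$$\eta=\operatorname{Im}(a^k)\,d\operatorname{Re}x-\operatorname{Im}x\;d\operatorname{Re}(a^k)=\operatorname{Im}(a^kdx)-d\big(\operatorname{Re}(a^k)\operatorname{Im}x\big)$$

is closed, and it vanishes along arcs of kind 3. The identity $\int_{\partial\Omega}\eta=0$ therefore reads

$$\int_{\mathbb R}\sum_{\operatorname{Im}a_j(x)<0}\operatorname{Im}\big(a_j(x)^k\big)\,dx+\int_{\mathbb R}ka^{k-1}\sum_{\operatorname{Im}x_j(a)>0}\operatorname{Im}x_j(a)\,da=0.$$

**Step 4: evaluation.** Non-real roots come in conjugate pairs. The second sum is thus $\frac12\iota((H-a)(V-a))$, which vanishes for $a\le0$. The first sum vanishes for $x<0$ by Step 1. For $x=\theta^2>0$ it equals $-\frac12\theta^k\sum_j|\operatorname{Im}w_j^k|$, because $\operatorname{Re}w_j\ge0$ and $k\le2$. Substituting $dx=2\theta\,d\theta$ gives (3).

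The last assertion of the theorem follows from the case $k=1$, since both integrands are continuous and nonnegative. ∎

### Proof of Lemma 1

Choose an orthonormal basis in which $G=\operatorname{diag}(g_i)$. Fix a real $s$ that is not an eigenvalue of $G$. Put $D=G-s=\operatorname{diag}(d_i)$ and $M(t)=D(t-V)$.

If $M(t)y=\zeta y$, then $\operatorname{Im}t\,\|y\|^2=\operatorname{Im}\zeta\;y^*D^{-1}y$. So $M(t)$ has no real eigenvalue when $\operatorname{Im}t>0$. The sum $F(t)$ of its eigenvalues in the upper half-plane is therefore holomorphic for $\operatorname{Im}t>0$. The function $\operatorname{Im}F=\sum_j\max\{\operatorname{Im}\lambda_j(M(t)),0\}$ extends continuously to the real axis, with boundary value $\frac12\iota(M(t))$.

For a matrix $E$ and small complex $\varepsilon$, the sum of the eigenvalues of $D+\varepsilon E$ in the right half-plane is holomorphic in $\varepsilon$. By second-order perturbation theory (Kato 1966, Chapter II), it equals

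$$\sum_{d_i>0}(d_i+\varepsilon E_{ii})+\varepsilon^2\sum_{d_i>0>d_j}\frac{E_{ij}E_{ji}}{d_i-d_j}+O(\varepsilon^3).$$

Take $E=-DV$ and $\varepsilon=1/t$, and multiply by $t$. The result is a Laurent series that converges for large $|t|$ and is real for real $t$. It agrees with $F$ far out on the positive imaginary axis, and hence for all large $t$ in the upper half-plane. Its coefficient of $1/t$ is

$$c_{-1}=\sum_{d_i>0>d_j}\frac{d_id_j}{d_i-d_j}|V_{ij}|^2 .$$

Apply Cauchy's theorem to $F$ on $\{|t|<R,\ \operatorname{Im}t>\delta\}$ with $R$ large. Take imaginary parts and let $\delta\downarrow0$. The Laurent coefficients are real, so the semicircle contributes exactly $\pi c_{-1}$. Thus $\frac12\int_{-R}^R\iota(M(t))\,dt=-\pi c_{-1}$ for all large $R$, that is,

$$\int_{\mathbb R}\iota\big((G-s)(V-t)\big)\,dt=2\pi\sum_{g_j<s<g_i}\frac{(g_i-s)(s-g_j)}{g_i-g_j}|V_{ij}|^2.$$

Integration in $s$ gives $\frac\pi3\sum_{g_i>g_j}(g_i-g_j)^2|V_{ij}|^2=\frac\pi6\|[G,V]\|_F^2$. ∎

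### Proof of Corollary 1

We need a bound on non-real eigenvalues; compare Erseghe (2019).

**Lemma 2.** *If $w_j$ is non-real, then $\theta<\min\{\|H\|,\|V\|\}$ and $\theta^2|w_j|^2\le\|H\|\|V\|$.*

*Proof.* Let $Ty=zy$ with $y\ne0$ and $z$ non-real, and put $v=C_Hy\ne0$. Then $v^*C_Vv=z\,y^*C_Hy$. Both quadratic forms are real, so both vanish.

Put $\gamma_H=(\|H\|-\theta)/(\|H\|+\theta)$, and define $\gamma_V$ likewise. From $(1-C_H)(C_H+\gamma_H)\succeq0$ we obtain $\|v\|^2\le\gamma_H\|y\|^2$. In the same way, $|z|^2\|y\|^2\le\gamma_V\|v\|^2$. Hence $\gamma_H,\gamma_V>0$. With $q=\theta/\sqrt{\|H\|\|V\|}$, the AM–GM inequality gives

$$|z|^2\le\gamma_H\gamma_V\le\Big(\frac{1-q}{1+q}\Big)^2.$$

Therefore $|w_j|\le(1+|z|)/(1-|z|)\le1/q$. ∎

In the variables $s=\theta/\mu$ and $t=\theta$, the left side of (4) is $\iint st\sum_j|\operatorname{Im}w_j^2|\,ds\,dt$. By Lemma 2, the integrand vanishes outside $(0,\|G\|)\times(0,\|V\|)$ and is at most $\|G\|\|V\|N$ inside. The integral is thus at most $\|G\|^2\|V\|^2\,\mathbb EN$. ∎

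## Appendix 2

We use an elementary fact here and in Appendix 3.

**(F)** Let $g$ be holomorphic near a real point $r_0$, real on the real axis, and vanishing to order $k\ge2$ at $r_0$. Then $g(r)=\tau$ has non-real solutions near $r_0$ for all small real $\tau\neq0$ of at least one sign.

Indeed, $g=\pm\varphi^k$ for a local coordinate $\varphi$ that is real on the real axis. We also use standard facts on the dimension of semialgebraic sets (Bochnak, Coste and Roy 1998).

### Proof of Theorem 3

Write $\Pi(a)=(H-a)(V-a)$. By Theorem 1, it suffices to study the set $\mathcal R$ of $V\succ0$ for which $\Pi(a)$ has real spectrum at every real $a$.

**Step 1: exceptional matrices.** The set $\mathcal R$ is semialgebraic, so its boundary is null. We discard this boundary and the following null sets of $V$.

- Those for which the $2n$ eigenvalues of $H$ and $V$ are not distinct.
- Those for which $\Pi(a)$ has a multiple eigenvalue at some eigenvalue $a$ of $H$. For each such $a$, the discriminant is a polynomial in $V$. It is nonzero for a suitable $V$ commuting with $H$, because $H-a$ has a one-dimensional kernel.
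- Those for which $V-a-\zeta(H-a)^{-1}$ has corank at least two for some real $a,\zeta$ with $H-a$ invertible. Real symmetric matrices of corank at least two have codimension three, and there are only two parameters.

Let $V\in\mathcal R$ be one of the remaining matrices. It is an interior point of $\mathcal R$.

**Step 2: the eigenvalues of $\Pi(a)$ are always simple.** Suppose $\zeta_0$ is a multiple eigenvalue of $\Pi(a)$. Then $H-a$ is invertible. Put

$$f(\tau,\zeta)=\det\big(V-\tau-a-\zeta(H-a)^{-1}\big).$$

Its zeros in $\zeta$ are the eigenvalues of $(H-a)(V-\tau-a)$. At $(0,\zeta_0)$ the symmetric matrix in this determinant has corank one, so $\partial_\tau f\ne0$. The nearby zeros of $f$ are thus given by $\tau=g(\zeta)$, where $g$ vanishes to order at least two at $\zeta_0$. By (F), $V-\tau\notin\mathcal R$ for arbitrarily small $\tau$. This contradicts the choice of $V$.

**Step 3: counting zeros.** Let $\zeta_1(a)<\dots<\zeta_n(a)$ be the eigenvalues of $\Pi(a)$. For one branch $\zeta$, choose continuous real right and left eigenvectors $y$ and $x$ with $x^Ty=1$. The vector $(V-a)y$ lies in the left eigenspace, and $(H-a)x$ lies in the right eigenspace. Hence

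$$(V-a)y=\beta x,\qquad(H-a)x=\gamma y,\qquad\zeta=\beta\gamma,$$

where $\beta=y^T(V-a)y$ and $\gamma=x^T(H-a)x$.

Both $\beta$ and $\gamma$ are positive for $a<0$ and negative for large $a$. A zero of $\beta$ is an eigenvalue of $V$, and a zero of $\gamma$ is an eigenvalue of $H$. So each branch vanishes at one or more points of each spectrum. Each of the $2n$ points $c_i$ is a zero of exactly one branch, so each branch has exactly one zero in each spectrum.

It follows that $\beta$ and $\gamma$ each vanish once, and that the branch is negative exactly between its two zeros. Since the branches are ordered, these intervals are nested. The zeros of $\zeta_k$ are therefore $c_k$ and $c_{2n+1-k}$, and their labels differ.

**Step 4: the converse.** Given a mirror pattern, choose $0<c_1<\dots<c_{2n}$. Take diagonal $H$ and $V$ with $\{h_k,v_k\}=\{c_k,c_{2n+1-k}\}$, assigned according to the labels. Put $I_k=[c_k,c_{2n+1-k}]$. The eigenvalues of $\Pi(a)$ are $\zeta_k=(h_k-a)(v_k-a)$.

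For $k<l$, the difference $\zeta_l-\zeta_k$ is affine in $a$ and positive at both ends of $I_k$. So $\zeta_k(a)=\zeta_l(a)$ forces $a\notin I_k$, and then $v_k-a$ and $v_l-a$ have the same nonzero sign. Thus the form $V-a$ is definite on the eigenspace of each multiple eigenvalue.

Under a small change of $(a,H,V)$, this form stays definite on the spectral subspace of the resulting cluster of eigenvalues. Since $(V-a)\Pi(a)$ is symmetric, $\Pi(a)$ is self-adjoint for the form, and the cluster stays real. Simple real eigenvalues also stay real.

Compactness of $[0,c_{2n}+1]$ gives one neighbourhood of $(H,V)$ that works for all $a$ in this interval. Outside the interval, $V-a$ is definite for all nearby $V$. ∎

## Appendix 3

**Lemma 3.** *Let $0<r_0<1$. Suppose $r_0^2$ is an eigenvalue of $T(\theta_0)$ of geometric multiplicity one and algebraic multiplicity $k$. Near $(\theta_0,r_0)$, the equation $\det(T(\theta)-r^2)=0$ is equivalent to $\log(\theta/\theta_0)=g(r)$. Here $g$ is holomorphic, real on the real axis, and vanishes to order exactly $k$ at $r_0$. Moreover,*

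$$|g'(r_0)|\le\frac2{1-r_0^2}.$$

*Proof.* The matrix

$$M(\theta,r)=\begin{pmatrix}C_H&-r\\-r&C_V\end{pmatrix}$$

has determinant $\det(T-r^2)$. At $(\theta_0,r_0)$ it is real symmetric, and its kernel is spanned by one vector $v=(x,y)$, with $C_Hx=r_0y$ and $C_Vy=r_0x$. Its adjugate is therefore $\kappa vv^T$ with $\kappa\ne0$.

Direct differentiation gives $\theta\,\partial_\theta C=\frac12(1-C^2)$ for $C=C_H$ and $C=C_V$. Hence, at $(\theta_0,r_0)$,

$$\theta\,\partial_\theta\det M=\frac\kappa2(1-r_0^2)\big(\|x\|^2+\|y\|^2\big)\ne0,\qquad\partial_r\det M=-2\kappa\,x^Ty.$$

The implicit function theorem provides $g$, and $2|x^Ty|\le\|x\|^2+\|y\|^2$ gives the bound on $g'$. Locally, $\det M$ equals $\log(\theta/\theta_0)-g(r)$ times a nonvanishing function. Setting $\theta=\theta_0$ shows that $g$ vanishes to order $k$. ∎

### Proof of Theorem 4

**The three cases.** A real eigenvalue of $I+\alpha Q$ has the form $1-\alpha/2+\alpha z/2$, where $z\in[-1,1)$ is an eigenvalue of $T$. If $z\le0$, its modulus is at most $b_\alpha$.

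Suppose (a) and (c) fail. Then $\rho(\theta^*)$ is the only eigenvalue of largest modulus. It corresponds to some $z=r_0^2\in(0,1)$ of geometric multiplicity one, so Lemma 3 applies.

If $k=1$, this eigenvalue stays real and dominant near $\theta^*$ and has nonzero derivative in $\theta$. That is impossible at a local minimizer. Thus $k\ge2$, which is (b).

In case (b), Lemma 3 and (F) give the non-real eigenvalues. The real solutions $r>r_0$ cover a one-sided neighbourhood of $\theta^*$, with $r-r_0$ of order $|\theta-\theta^*|^{1/k}$. This proves the growth bound.

**The null set.** Let $\mathcal E_H$ consist of the $V\succ0$ for which some $T(\theta)$ has an eigenvalue $z\in(0,1)$ of geometric multiplicity at least two. Case (c) implies $V\in\mathcal E_H$.

For such a $V$, choose a two-dimensional real space $X$ of eigenvectors. The equations $C_V(C_Hx)=zx$, for $x\in X$, prescribe $C_V$ on the two-dimensional space $C_HX$. For fixed $(\theta,z,X)$, the symmetric solutions $C_V$ lie in an affine space of dimension at most $\binom{n-1}2$. The pair $(\theta,C_V)$ determines $V$. So $\mathcal E_H$ is semialgebraic of dimension at most

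$$2+2(n-2)+\binom{n-1}2=\binom{n+1}2-1,$$

and it is null.

**Sharpness.** For small $\varepsilon>0$, take

$$H=\operatorname{diag}(\varepsilon,1),\qquad V=\operatorname{diag}(1/\varepsilon,\,1+\varepsilon). \tag{5}$$

This pair and all nearby pairs satisfy $\lambda_{\max}(H)<\lambda_{\min}(V)$. For them, $T(\theta)$ is always diagonalizable with real spectrum, so neither (a) nor (b) holds.

Let $z_1,z_2$ be the diagonal entries of $T$ for (5), and let $\varepsilon\to0$. For $\theta\in[\sqrt\varepsilon,1/\sqrt\varepsilon]$ we have $z_1=-1+o(1)$ and $z_2\ge-o(1)$ uniformly, with $z_2=0$ at $\theta=1$. Outside this interval, $z_2=1-o(1)$. Hence $\min_\theta\rho(\theta)\to b_\alpha$.

The minimum is attained and is continuous in the pair, because $\rho(\theta)<1$ and $T(\theta)\to I$ locally uniformly in the pair as $\theta\to0$ or $\theta\to\infty$. With any threshold below $b_\alpha$, the theorem would therefore fail on an open set of pairs. ∎

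### Proof of Theorem 5

Each $|1+\alpha\lambda_j|$ is strictly decreasing for $0\le\alpha<1+\operatorname{Re}w_j$. Hence $\alpha^*\ge1$ and $\rho^*<1$.

Put $K=3\alpha^*$ and suppose the spectrum is real throughout $J=[\theta^*/K,K\theta^*]$. For $\theta\in J$, let $\ell(\theta)=-\lambda_{\max}(Q(\theta))$. The spectrum of $Q$ lies in $[-1,-\ell]$, so the choice $\alpha=2/(1+\ell)$ gives $\rho^*\le(1-\ell)/(1+\ell)$. Since $\rho^*>1/3$,

$$\ell(\theta)\le\frac{1-\rho^*}{1+\rho^*}<\frac34(1-\rho^*)<\frac12\qquad(\theta\in J). \tag{6}$$

The largest eigenvalue of $T$ is thus $1-2\ell=\tanh^2\beta$ for some $\beta(\theta)>0$, and $\ell=1/(2\cosh^2\beta)$. It has geometric multiplicity one because $V\notin\mathcal E_H$. In the interior of $J$ it is simple, since otherwise Lemma 3 and (F) would produce non-real eigenvalues in $J$.

Lemma 3 now gives $|d\beta/d\log\theta|\ge1/2$ in the interior of $J$. The derivative is continuous, so it has constant sign. At one endpoint $\theta_e$ of $J$, therefore, $\beta(\theta^*)-\beta(\theta_e)\ge\frac12\log K$. Using $e^\beta/2\le\cosh\beta\le e^\beta$, we obtain

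$$\ell(\theta_e)\ge\frac K4\,\ell(\theta^*)=\frac34\,\alpha^*\ell(\theta^*)\ge\frac34(1-\rho^*).$$

The last step holds because $1-\alpha^*\ell(\theta^*)$ is an eigenvalue of the optimal iteration matrix. This contradicts (6).

For sharpness, use (5) and put $m=\varepsilon+1/\varepsilon$. The ratio of the two eigenvalues of $Q$ is

$$\frac{m(\theta+1)(\theta+1+\varepsilon)}{(2+\varepsilon)(\theta^2+m\theta+1)}\ \ge\ \frac{4m}{(2+\varepsilon)(m+2)}.$$

As $\varepsilon\to0$, both this lower bound and the value at $\theta=1$ tend to $2$, while the limits at $\theta=0$ and $\theta=\infty$ grow without bound. An eigenvalue ratio $R\ge1$ gives the optimally relaxed rate $(R-1)/(R+1)$. So for small $\varepsilon$ the joint minimum is attained and is as close to $1/3$ as we wish. The same holds for nearby pairs, all of which have real spectrum at every penalty. ∎
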